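# The Price of Learnability: A Sharp Conservation Law for Kernel Regression at Every Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Dickens, Karkada and DeWeese proved that the total learnability of kernel ridge regression (KRR) equals the sample size $n$ at zero ridge and is less than $n$ at positive ridge. We prove a sharp form of this law. Each kernel eigenmode has an explicit *sample cost*, which equals its learnability at zero ridge and exceeds it otherwise, and the costs sum to at most $n$. This holds for every kernel, data distribution, sample size and ridge, with no universality or concentration assumption. We also prove a converse: for every spectrum and positive ridge, every profile of positive learnabilities that the law allows with $n-\tilde O(n^{3/4})$ samples is attained exactly with $n$ samples by some choice of eigenfunctions. As applications, we

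(i) find the largest total learnability compatible with a given spectrum and ridge,

(ii) find the asymptotically best lower bound on Gaussian process learning curves in terms of eigenvalues alone, and

(iii) show that the eigenlearning prediction lies on the boundary of what the law allows.

## 1 Introduction

The eigenlearning framework of Simon et al. (2023) describes KRR as a competition among kernel eigenmodes for *learnability*, the inner product of the target and predicted functions. Its exact foundation is a conservation law, their Theorem 1. The learnabilities of a complete basis sum to $n$ when the ridge $\delta$ is zero, and to less than $n$ when $\delta>0$.

At positive ridge this theorem leaves two questions open: how much of the budget does the ridge consume, and which divisions of the remainder are possible? Under a Gaussian universality assumption, the framework predicts that a mode with eigenvalue $\lambda_i$ receives learnability

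$$
\frac{\lambda_i}{\lambda_i+\kappa},\qquad\text{where}\qquad n=\sum_i\frac{\lambda_i}{\lambda_i+\kappa}+\frac\delta\kappa. \tag{1}
$$

For general eigenfunctions this prediction can fail. As we will see, the predicted total $n-\delta/\kappa$ is not even an upper bound.

We answer both questions without assumptions on the eigenfunctions. For every kernel and data distribution, the eigenmode learnabilities $\mathcal L_i$ obey

$$
\sum_i\frac{\mathcal L_i}{\,1-\dfrac{\delta}{(n+1)\lambda_i}\cdot\dfrac{\mathcal L_i}{1-\mathcal L_i}\,}\ \le\ n+1, \tag{2}
$$

and every denominator is positive. The ridge thus acts as a price. Learnability is more expensive in modes with small eigenvalues and in modes that are already well learned. Theorem 1 below is a slightly stronger statement, with budget exactly $n$.

Inequality (2) is asymptotically a complete description. We show that eigenfunctions can be chosen to realize any profile that satisfies it with a slightly smaller budget. Up to that margin, the spectrum and the ridge impose no further constraint.

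Section 2 fixes notation. Section 3 introduces the sample cost and states its conservation law. Section 4 gives the converse, and Section 5 works out cases of equality. The three applications appear as vignettes in Section 6, and Section 7 concludes. Proofs are in the appendices.

### 1.1 Related work

The law of Simon et al. (2023) is related to dimension bounds for linear methods (Kamath et al., 2020; Hsu, 2021). Neither it nor those bounds involve the size of the ridge.

Formula (1) goes back to the theory of Gaussian process learning curves (Sollich, 1999; see also Canatar et al., 2021). Non-asymptotic versions were proved by Dereziński et al. (2020), Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024), and local laws by Fan et al. (2026) and Ma and Misiakiewicz (2026). These results give two-sided approximations, but they assume that quadratic forms in the features concentrate.

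Bounds valid for arbitrary eigenfunctions have mostly concerned the Bayes error $\sum_i\lambda_i(1-\mathcal L_i)$ of Gaussian process regression. It is at least $\sum_{i>n}\lambda_i$ (Micchelli and Wahba, 1981) and at least $\sum_i\lambda_i\delta/(n\lambda_i+\delta)$ (Opper and Vivarelli, 1999). Plaskota (1990) treats optimally chosen noisy linear measurements. Sollich and Halees (2002) compare these bounds and study how accurate a bound based only on the spectrum can be. For lower bounds, Corollary 2 answers this question up to a lower-order change in sample size.

The closest earlier result is due to Mourtada (2022). For a *flat* spectrum, he showed that the Marchenko–Pastur formula with $n+1$ samples is a lower bound on the Bayes error for every data distribution. His proof combines a leave-one-out identity with Jensen's inequality. We use the same leave-one-out idea. The new step is an identity that lets each mode carry its own weight, which is needed to treat arbitrary spectra sharply. One term in this identity is the remainder in Fiedler's (1961) inequality $A\circ A^{-1}\succeq I$.

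Our converse at zero ridge uses the log-determinant minimization familiar from Barthe (1998). At positive ridge it uses the mode-removal formula from the derivation of Simon et al. (2023).

## 2 Preliminaries and notation

The training inputs $\mathcal D=(x_1,\dots,x_n)$ are drawn i.i.d. from an arbitrary distribution $p$, and $\langle g,h\rangle=\mathbb E_{x\sim p}[g(x)h(x)]$. Given labels $\mathbf y$, KRR returns

$$
\hat f(x)=\mathbf k_{x\mathcal D}(\mathbf K_{\mathcal D\mathcal D}+\delta I_n)^{-1}\mathbf y .
$$

At $\delta=0$ we use the pseudoinverse if necessary. For a unit-norm target $f$ with labels $y_j=f(x_j)$, the $\mathcal D$-learnability is $\mathcal L^{(\mathcal D)}(f)=\langle f,\hat f\rangle$, and the learnability is its expectation over $\mathcal D$. Centered label noise does not change this expectation.

### 2.1 The kernel eigensystem

We write

$$
K(x,x')=\sum_{i\in I}\lambda_i\phi_i(x)\phi_i(x'),
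$$

where $I$ is finite or countable, the $\phi_i$ are orthonormal, $\lambda_1\ge\lambda_2\ge\dots>0$, and $\sum_i\lambda_i<\infty$. We assume nothing else about the kernel. Modes with eigenvalue zero have learnability zero and are omitted.

Let $\mathcal L_i^{(n)}$ be the learnability of $\phi_i$ from $n$ samples, with $\mathcal L_i^{(0)}=0$. We call $(\mathcal L_i^{(n)})_{i\in I}$ the *learnability profile*. These symbols always denote true learnabilities, never the estimate (1).

## 3 Sample cost and its conservation law

In (1), all modes share one effective regularization $\kappa$. We give each mode its own. For $\delta>0$ and $n\ge1$, define

$$
\kappa_i=\frac{\lambda_i\big(1-\mathcal L_i^{(n-1)}\big)}{\mathcal L_i^{(n)}},
\qquad
\nu_i=\frac{\mathcal L_i^{(n)}}{1-\delta/(n\kappa_i)} . \tag{3}
$$

We call $\nu_i$ the *sample cost* of mode $i$. At $\delta=0$ we set $\nu_i=\mathcal L_i^{(n)}$.

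**Proposition 1.** *Let $\delta>0$ and $n\ge1$.*

*(a) $0<\mathcal L_i^{(n)}\le\mathcal L_i^{(n+1)}<1$.*

*(b) $\mathcal L^{(\mathcal D)}(\phi_i)$ does not decrease when eigenvalues other than $\lambda_i$ are lowered.*

*(c) $\kappa_i>\delta/n$. Hence $\mathcal L_i^{(n)}<\nu_i<\infty$.*

Parts (a) and (b) are essentially in Simon et al. (2023). Part (c) shows that the following theorem is strictly stronger than their bound on total learnability at every positive ridge.

> **Theorem 1 (Conservation of learnability at every ridge).** *For every data distribution, every kernel, every $n\ge1$ and every $\delta\ge0$,*
> $$\sum_i\nu_i\le n. \tag{4}$$

At zero ridge this is the original law, with equality when $\mathbf K_{\mathcal D\mathcal D}$ is almost surely nonsingular. Unlike the original law, (4) can also hold with equality at positive ridge (Section 5).

The proof rests on an exact identity for each dataset, Lemma 1 in Appendix A. The identity has one free parameter $s_i$ per mode. Setting every $s_i$ to zero recovers the original law for that dataset. Averaging over datasets and optimizing the $s_i$ gives (4).

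## 4 Theory

We now ask which profiles can occur for a given spectrum and ridge. For $\delta>0$ and real $N>0$, define the *budget set*

$$
\mathcal R_N=\Big\{a\in[0,1)^I:\ \ \eta_i:=\frac{\delta\,a_i}{N\lambda_i(1-a_i)}<1\ \text{ for all }i,\quad\sum_i\frac{a_i}{1-\eta_i}\le N\Big\}. \tag{5}
$$

Let $\mathcal R_N^+$ consist of the points of $\mathcal R_N$ with all coordinates positive. Let $\mathcal A_n$ be the set of profiles attained with $n$ samples as $p$ and the $\phi_i$ vary, with $(\lambda_i)$ and $\delta$ fixed.

**Sketch of the construction.** Given $a\in\mathcal R_N^+$, we group together modes with similar values of $\eta_i$. Each group receives its own region of input space, with probability roughly proportional to its total cost, and has Gaussian features there. This gives every mode at least the required learnability. We then move the surplus variance of each eigenfunction onto a rare event. A fixed-point theorem lets us do so in a way that meets all the requirements exactly.

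### 4.1 The attainable profiles

> **Theorem 2 (Completeness of the conservation law).** *Fix any spectrum.*
>
> *(a) Let $\delta>0$. Then $\mathcal A_n\subseteq\mathcal R_{n+1}^+$. Moreover, put*
> $$u=\log\big(n(2+\lambda_1/\delta)\big),\qquad n_-=n-14\,n^{3/4}u^{1/4}.$$
> *If $n_->0$, then*
> $$\mathcal R_{n_-}^+\ \subseteq\ \mathcal A_n\ \subseteq\ \mathcal R_{n+1}^+. \tag{6}$$
>
> *(b) Let $\delta=0$ and $n<|I|<\infty$. Every $a\in(0,1)^I$ with $\sum_ia_i=n$ belongs to $\mathcal A_n$, and can be attained with $\mathbf K_{\mathcal D\mathcal D}$ almost surely nonsingular.*

The right inclusion in (6) is inequality (2). The left inclusion does not depend on the number of modes or on the decay of the eigenvalues. We have $n_-/n\to1$ whenever $\log(2+\lambda_1/\delta)=o(n)$.

### 4.2 Interpretation of the budget set

Put $\beta_i=N\lambda_i/\delta$ and $s_i=\eta_i/(1-\eta_i)\ge0$. Solving for $a_i$ gives

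$$
a_i=\frac{\beta_is_i}{1+s_i+\beta_is_i},\qquad\text{and the budget constraint reads}\qquad\sum_i(1+s_i)\,a_i\le N. \tag{7}
$$

So $s_i$ is a surcharge paid on each unit of learnability in mode $i$. No finite surcharge brings $a_i$ up to $\beta_i/(1+\beta_i)$, the value in the Opper–Vivarelli bound. Ignoring the surcharges leaves the dimension bound $\sum_ia_i\le N$. The budget set describes how these two constraints interact.

Linear objectives can be optimized over $\mathcal R_N$ by solving one scalar equation.

**Proposition 2.** *The set $\mathcal R_N$ is convex, and $\theta\mathcal R_N\subseteq\mathcal R_{\theta N}$ for $0<\theta\le1$. Let $(w_i)$ be positive and bounded. For $\mu>0$, let $s_i\ge0$ solve*

$$
(1+s_i)^2+\beta_is_i^2=\max(1,\,w_i/\mu), \tag{8}
$$

*and let $a(\mu)$ be the corresponding profile in (7). Some $\mu$ satisfies $\sum_i(1+s_i)a_i(\mu)=N$. For this $\mu$, the profile $a(\mu)$ is the unique maximizer of $\sum_iw_ia_i$ over $\mathcal R_N$. Furthermore,*

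$$
\max_{a\in\mathcal R_N}\sum_iw_ia_i=\min_{\mu>0}\ \mu\Big(N+\sum_i\beta_is_i^2\Big). \tag{9}
$$

## 5 Exactly solvable checks

In each of the following cases, (4) is an equality for every $\delta>0$.

**A constant mode.** If $K\equiv\lambda$, then $\mathcal L_1^{(n)}=n\lambda/(n\lambda+\delta)$, and (3) gives $\nu_1=n$ for every $n$. The single mode uses all $n$ samples, although its learnability is below one. This profile lies in $\mathcal R_N$ exactly when $N\ge n+\mathcal L_1^{(n)}$. Letting $\delta\to0$ shows that $n+1$ cannot be lowered in (6).

**One sample and a constant diagonal.** If $n=1$ and $K(x,x)=\tau$, then $\mathcal L_i^{(1)}=\lambda_i/(\tau+\delta)$ and $\nu_i=\lambda_i/\tau$.

**One sample and disjoint supports.** Let $n=1$, and let the $\phi_i$ be the normalized indicators of a partition into cells of probability $\pi_i$. Then $\mathcal L_i^{(1)}=\pi_i\lambda_i/(\lambda_i+\delta\pi_i)$ and $\nu_i=\pi_i$. The sample cost is the expected number of samples that fall in the support of the mode.

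## 6 Vignettes

Throughout this section $\delta>0$, and statements involving $n_-$ assume $n_->0$.

### 6.1 How much learnability does the ridge consume?

Let $T_N=\max_{a\in\mathcal R_N}\sum_ia_i$. It is given by (8) and (9) with $w_i=1$.

**Corollary 1.** *For every spectrum,*

$$
\frac{n_-}{n+1}\,T_{n+1}\ \le\ \sup_{p,\,(\phi_i)}\ \sum_i\mathcal L_i^{(n)}\ \le\ T_{n+1}.
$$

This determines the best bound on total learnability up to a factor $1+O((u/n)^{1/4})$.

As an example, take $N/2$ very large eigenvalues and a very long flat tail of total mass $\delta$. In the limit, the large modes obtain learnability $N/2$ at cost $N/2$. The tail obtains learnability $A$ at cost $(1/A-1/N)^{-1}$, so the remaining budget buys $A=N/3$. Thus $T_N\to5N/6$.

For comparison, the original law gives only $N$. So does the flat-spectrum bound applied to each of the two levels separately. The eigenlearning estimate has $\kappa=4\delta/N$ and total $3N/4$, which suitable eigenfunctions exceed by a constant factor.

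### 6.2 The best spectral lower bound on learning curves

Let $f=\sum_i\sqrt{\lambda_i}\,\xi_i\phi_i$ with independent standard Gaussian $\xi_i$, and let the labels carry independent $\mathcal N(0,\delta)$ noise. Let $\mathcal E_n^{\rm Bayes}$ be the least value of $\mathbb E\|f-\hat f\|^2$ over all learning algorithms, linear or not. Define

$$
B_N=\max_{\mu>0}\Big\{\sum_{\lambda_i\le\mu}\lambda_i+\mu\sum_{\lambda_i>\mu}(1+s_i)^2-\mu N\Big\}, \tag{10}
$$

where $s_i$ solves (8) with $w_i=\lambda_i$.

**Corollary 2.** *For every spectrum,*

$$
B_{n+1}\ \le\ \inf_{p,\,(\phi_i)}\mathcal E_n^{\rm Bayes}\ \le\ B_{n_-}.
$$

Hence no lower bound that depends only on the eigenvalues and the noise level can exceed $B_{n_-}$.

Formula (10) contains the classical bounds, evaluated at $N$ samples. Replacing each $s_i$ by zero gives the Micchelli–Wahba bound. Letting $\mu\to0$ gives the Opper–Vivarelli bound. A flat spectrum gives the bound of Mourtada (2022).

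The corollary is also a no-free-lunch theorem with noise. Suppose $\sum_i\lambda_i=1$. For a method that is linear in the labels, the error on the Gaussian target equals the $\lambda$-weighted average of its errors on the targets $\phi_i$. So for any orthonormal functions and any such weights, every linear method has weighted average error at least $B_{n+1}$. This includes KRR with any kernel and any ridge.

### 6.3 The eigenlearning profile lies on the boundary

Let $a_i=\lambda_i/(\lambda_i+\kappa)$ be the prediction (1) for $N$ samples. Then $\eta_i=\delta/(N\kappa)$ for every $i$, and

$$
\sum_i\frac{a_i}{1-\eta_i}=\frac{N-\delta/\kappa}{1-\delta/(N\kappa)}=N .
$$

The eigenlearning profile is therefore the profile that spends the whole budget and charges every mode the same price. The equation defining $\kappa$ is the equality case of the conservation law.

Costs are strictly increasing in $a_i$. It follows that no choice of eigenfunctions with $n$ samples can match the prediction for $n+1$ samples on every mode and beat it on one.

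By Proposition 2, this profile maximizes $\sum_iw_ia_i$ exactly when $w_i$ is proportional to $1+\delta\lambda_i/(N\kappa^2)$. Unless the spectrum is flat, it neither maximizes total learnability nor minimizes Bayes error over $\mathcal R_N$. In the example of Section 6.1, it predicts Bayes error $3\delta$. Spending the whole budget on the large modes gives $2\delta$.

## 7 Conclusions

Conservation of learnability extends to a sharp law at every ridge once each mode is charged its sample cost. The law holds for all kernels and data distributions. Up to a lower-order change in sample size, it is the only constraint that the spectrum places on eigenmode learnabilities.

Two questions remain. We do not claim that the margin $n^{3/4}u^{1/4}$ in the converse is optimal. Also, our extremal kernels need not be continuous or have constant diagonal, and stronger laws may hold in those narrower classes.

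## References

- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 1998.
- A. Canatar, B. Bordelon, C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications*, 2021.
- C. Cheng, A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024. arXiv:2210.08571.
- M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020. arXiv:2006.10653.
- Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
- M. Fiedler. Über eine Ungleichung für positiv definite Matrizen. *Mathematische Nachrichten*, 1961.
- D. Hsu. Dimension lower bounds for linear approaches to function approximation. Manuscript, 2021.
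- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- R. Ma, T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
- C. A. Micchelli, G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 1981.
- T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.
- M. Opper, F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NIPS 11*, 1999.
- L. Plaskota. On average case complexity of linear problems with noisy information. *Journal of Complexity*, 1990.
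- J. B. Simon, M. Dickens, D. Karkada, M. R. DeWeese. The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks. *TMLR*, 2023. arXiv:2110.03922.
- P. Sollich. Learning curves for Gaussian processes. *NIPS 11*, 1999.
- P. Sollich, A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 2002.

## A Proofs: sample cost and its conservation law

Let $z(x)=(\sqrt{\lambda_i}\phi_i(x))_i$ be the feature vector. It lies in $\ell^2(I)$ almost surely, and $\mathbb E[zz^\top]=\Lambda:=\operatorname{diag}(\lambda_i)$. Let $Z$ have columns $z(x_1),\dots,z(x_n)$, so that $\mathbf K_{\mathcal D\mathcal D}=Z^\top Z$. Since $\langle\phi_i,K(\cdot,x)\rangle=\lambda_i\phi_i(x)$,

$$
\mathcal L^{(\mathcal D)}(\phi_i)=P_{ii},\qquad P:=Z(Z^\top Z+\delta I_n)^{-1}Z^\top. \tag{11}
$$

At $\delta=0$, $P$ is the orthogonal projection onto the span of the columns of $Z$. Its trace is $\operatorname{rank}\mathbf K_{\mathcal D\mathcal D}\le n$, which proves Theorem 1 in that case.

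For the rest of this appendix let $\delta>0$. Put $\Psi=Z/\sqrt\delta$, with columns $\psi_j$, and define

$$
R=(I+\Psi\Psi^\top)^{-1},\qquad G=(I_n+\Psi^\top\Psi)^{-1},\qquad R_{-j}=\Big(I+\sum_{l\ne j}\psi_l\psi_l^\top\Big)^{-1}.
$$

Then

$$
P=I-R=R\Psi\Psi^\top,\qquad\Psi^\top R\Psi=I_n-G,\qquad\operatorname{Tr}G=n-\operatorname{Tr}P. \tag{12}
$$

In particular $1-\psi_j^\top R\psi_j=G_{jj}>0$. The Sherman–Morrison formula gives

$$
R_{-j}=R+\frac{R\psi_j\psi_j^\top R}{G_{jj}},\qquad\frac1{G_{jj}}=1+\psi_j^\top R_{-j}\psi_j. \tag{13}
$$

### A.1 Proof of Proposition 1(a) and (b)

Let $v_i\in\mathbb R^n$ be the $i$th row of $Z$. Applying Sherman–Morrison to (11),

$$
P_{ii}=\frac{q_i}{1+q_i},\qquad q_i=v_i^\top\Big(\delta I_n+\sum_{k\ne i}v_kv_k^\top\Big)^{-1}v_i. \tag{14}
$$

Thus $P_{ii}<1$. Also $P_{ii}>0$ whenever $v_i\ne0$, an event of positive probability. Scaling down the other rows cannot decrease $q_i$, which proves (b). Finally, $R\preceq R_{-j}$ by (13), so adding a sample cannot decrease $P_{ii}$. ∎

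### A.2 An identity for each dataset

**Lemma 1.** *Let $S=\operatorname{diag}(s_i)$ have finitely many nonzero entries. Put $t_j=\psi_j^\top SR\psi_j$ and $X=R^{1/2}SR^{-1/2}$. Then*

$$
\sum_i(1+s_i)^2\mathcal L^{(\mathcal D)}(\phi_i)+\sum_{j=1}^n\frac{(t_j-G_{jj})^2}{G_{jj}}+\frac12\|X-X^\top\|_F^2
\ =\ n+\sum_{j=1}^n\psi_j^\top SR_{-j}S\psi_j. \tag{15}
$$

*Proof.* The operators $R$ and $R^{-1}$ are bounded, and $S$ and $P$ have finite rank. All traces below are therefore finite and cyclic. By (13),

$$
\sum_j\psi_j^\top SR_{-j}S\psi_j=\operatorname{Tr}(SRS\,\Psi\Psi^\top)+\sum_j\frac{t_j^2}{G_{jj}}. \tag{16}
$$

For the first term, note that

$$
\tfrac12\|X-X^\top\|_F^2=\operatorname{Tr}(X^\top X)-\operatorname{Tr}(X^2)=\operatorname{Tr}(SRSR^{-1})-\operatorname{Tr}(S^2).
$$

Since $\Psi\Psi^\top=R^{-1}-I$ and $P=I-R$, it follows that

$$
\operatorname{Tr}(SRS\,\Psi\Psi^\top)=\operatorname{Tr}(SRSR^{-1})-\operatorname{Tr}(S^2R)=\operatorname{Tr}(S^2P)+\tfrac12\|X-X^\top\|_F^2 .
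$$

For the second term, (12) gives $\sum_jt_j=\operatorname{Tr}(SP)$ and $\sum_jG_{jj}=n-\operatorname{Tr}P$. Completing the square,

$$
\sum_j\frac{t_j^2}{G_{jj}}=\sum_j\frac{(t_j-G_{jj})^2}{G_{jj}}+2\operatorname{Tr}(SP)+\operatorname{Tr}P-n .
$$

Insert both expressions into (16), and use $\operatorname{Tr}((I+S)^2P)=\sum_i(1+s_i)^2P_{ii}$. ∎

### A.3 Proof of Theorem 1 and Proposition 1(c)

The vector $\psi_j$ is independent of $R_{-j}$. Moreover $\mathbb E[\psi_j\psi_j^\top]=\Lambda/\delta$ and $\mathbb E(R_{-j})_{ii}=1-\mathcal L_i^{(n-1)}$. Hence

$$
\mathbb E\sum_j\psi_j^\top SR_{-j}S\psi_j=\sum_is_i^2y_i,\qquad y_i:=\frac{n\lambda_i}{\delta}\big(1-\mathcal L_i^{(n-1)}\big).
$$

Take expectations in (15) and drop the two nonnegative remainders. For every finitely supported $s$, we obtain

$$
\sum_i\Big[(1+s_i)^2\mathcal L_i^{(n)}-s_i^2y_i\Big]\le n. \tag{17}
$$

Suppose $y_i\le\mathcal L_i^{(n)}$ for some $i$. Since $\mathcal L_i^{(n)}>0$, the left side of (17) would then diverge as $s_i\to+\infty$. So $y_i>\mathcal L_i^{(n)}$. Because $\mathcal L_i^{(n)}/y_i=\delta/(n\kappa_i)$, this proves Proposition 1(c).

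For $0\le a<y$, maximizing a concave quadratic gives

$$
\max_{s\in\mathbb R}\big[(1+s)^2a-s^2y\big]=\frac{a}{1-a/y},\qquad\text{attained only at }s=\frac a{y-a}. \tag{18}
$$

Choose the maximizing $s_i$ for $i$ in a finite set $J$, and $s_i=0$ elsewhere. Then (17) gives $\sum_{i\in J}\nu_i\le n$. Letting $J$ exhaust $I$ proves (4). ∎

## B Proofs: the attainable profiles

### B.1 The inclusion $\mathcal A_n\subseteq\mathcal R_{n+1}^+$

Apply Appendix A.3 with $n+1$ samples. With $y_i=(n+1)\lambda_i(1-\mathcal L_i^{(n)})/\delta$, it gives

$$
\mathcal L_i^{(n+1)}<y_i,\qquad\sum_i\frac{\mathcal L_i^{(n+1)}}{1-\mathcal L_i^{(n+1)}/y_i}\le n+1 .
$$

The function $a\mapsto a/(1-a/y_i)$ is increasing on $[0,y_i)$. By Proposition 1(a), we may replace $\mathcal L_i^{(n+1)}$ by the smaller positive number $\mathcal L_i^{(n)}$. This is the claim. ∎

For the constructions below it suffices to specify a random vector $z\in\ell^2(I)$ with $\mathbb E[zz^\top]=\Lambda$. We take $z$ itself as the input, with $K(z,z')=z^\top z'$ and $\phi_i(z)=z_i/\sqrt{\lambda_i}$. Learnabilities are then given by (11). Every law on $\ell^2(I)$ is a measurable image of any atomless distribution on $\mathbb R^d$, so the examples can be transferred to any such input distribution.

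### B.2 A lower bound for Gaussian features

**Lemma 2.** *Let $\delta>0$, and let $z$ have independent coordinates $z_i\sim\mathcal N(0,\sigma_i)$, with positive summable variances $\sigma_i$. Let $k>0$, $\gamma>0$ and $H\ge1$, and suppose $\sigma_i+k\le Hk$ for all $i$. Put*

$$
W=\frac\delta k+\sum_i\frac{\sigma_i}{\sigma_i+k}.
$$

*Then $\mathcal L_i^{(m)}\ge\sigma_i/(\sigma_i+k)$ for all $i$ whenever*

$$
m\ge(1+\gamma)W+3+\frac{\log H}{\log(1+\gamma)}.
$$

*Proof.* Define $D_m=\delta+\sum_i\sigma_i(1-\mathcal L_i^{(m)})$, and for $m\ge3$ let $k_m=D_{m-1}/(m-2)$.

Take $m\ge3$ samples and write the $i$th row of $Z$ as $\sqrt{\sigma_i}\,g$, with $g\sim\mathcal N(0,I_m)$. By (14),

$$
P_{ii}=\frac{\sigma_i}{\sigma_i+(g^\top A^{-1}g)^{-1}},\qquad A=Z^\top Z+\delta I_m-\sigma_igg^\top .
$$

The matrix $A$ is independent of $g$, and its law is invariant under orthogonal conjugation. Given $g$, the variable $g^\top A^{-1}g/|g|^2$ therefore has the law of $(A^{-1})_{mm}$.

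Since $A\preceq Z^\top Z+\delta I_m$, we have $1/(A^{-1})_{mm}\le\delta/G_{mm}$. By (13), $\mathbb E[\delta/G_{mm}]=D_{m-1}$. Together with $\mathbb E|g|^{-2}=1/(m-2)$, this shows that $\mathbb E(g^\top A^{-1}g)^{-1}\le k_m$. Jensen's inequality now gives

$$
\mathcal L_i^{(m)}\ge\frac{\sigma_i}{\sigma_i+k_m}. \tag{19}
$$

It remains to bound $k_m$. Let $F(t)=\delta+\sum_i\sigma_it/(\sigma_i+t)$. Then $F$ is increasing, $F(t)/t$ is decreasing, and $F(k)=kW$. By (19),

$$
D_m\le F(k_m)\le W\max(k,k_m).
$$

Put $m_0=\lceil(1+\gamma)W\rceil+2\ge3$. For $m\ge m_0$,

$$
k_{m+1}=\frac{D_m}{m-1}\le\frac{\max(k,k_m)}{1+\gamma}.
$$

Also $D_{m_0-1}\le\delta+\sum_i\sigma_i\le HkW$, so $k_{m_0}\le Hk$. By induction,

$$
k_{m_0+j}\le k\max\big(1,\,H(1+\gamma)^{-j}\big).
$$

Thus $k_m\le k$ in the stated range, and (19) completes the proof. ∎

### B.3 The inclusion $\mathcal R_{n_-}^+\subseteq\mathcal A_n$

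Write $N=n_->0$, and put $B=\lfloor(n/(16u))^{1/4}\rfloor$ and $\gamma=1/B$. Since $N>0$, we have $B\ge7$, and hence $\gamma\le\frac{16}7(u/n)^{1/4}$. Also $e^u\ge2n$. Consequently

$$
N\le(1-6\gamma)n,\qquad\gamma^4n\ge16u,\qquad\gamma\ge1/n\ge2e^{-u}. \tag{20}
$$

Fix $a\in\mathcal R_N^+$, with $\eta_i\in(0,1)$ as in (5). The condition $\eta_i<1$ implies

$$
1-a_i\ge(1+n\lambda_1/\delta)^{-1}\ge e^{-u}. \tag{21}
$$

**Step 1: grouping the modes.** For $b=1,\dots,B$, let

$$
I_b=\{i:(b-1)\gamma<\eta_i\le b\gamma\},\qquad c_b=\sum_{i\in I_b}\frac{a_i}{1-\eta_i},\qquad\pi_b=\frac{c_b/N+\gamma^2}{1+\gamma}.
$$

Since $\sum_bc_b\le N$ and $B\gamma^2=\gamma$, we have $\sum_b\pi_b\le1$. Also $\pi_b\ge\gamma^2/2$ and $c_b\le(1+\gamma)N\pi_b$. For $i\in I_b$, define

$$
k^{(b)}=\frac{\delta}{(1+\gamma)N\pi_b\,b\gamma},\qquad\sigma_i=(1+\gamma)\,k^{(b)}\frac{a_i}{1-a_i},\qquad a_i^+=\frac{\sigma_i}{\sigma_i+k^{(b)}}=\frac{(1+\gamma)a_i}{1+\gamma a_i}.
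$$

These variances satisfy

$$
\pi_b\sigma_i=\lambda_i\,\frac{\eta_i}{b\gamma}\le\lambda_i. \tag{22}
$$

Define the *bulk law* as follows. With probability $\pi_b$ the sample has type $b$: its coordinates in $I_b$ are independent $\mathcal N(0,\sigma_i)$ variables, and all others vanish. With the remaining probability the sample is zero.

**Step 2: learnability under the bulk law.** Given the types, the kernel matrix is block diagonal. The learnability of a mode in $I_b$ is then the one in Lemma 2, with $m$ equal to the number $m_b$ of samples of type $b$.

We apply that lemma with $k=k^{(b)}$. By (21) we may take $H=e^{2u}$, because $(\sigma_i+k)/k\le2/(1-a_i)$. Since $\sum_{i\in I_b}a_i\le c_b(1-b\gamma+\gamma)$,

$$
W\le(1+\gamma)\big[N\pi_b\,b\gamma+c_b(1-b\gamma+\gamma)\big]\le(1+\gamma)^3N\pi_b .
$$

We have $(1+\gamma)^4(1-6\gamma)\le1-2\gamma$ and $\log(1+\gamma)\ge\gamma/2$. By (20), $\gamma n\pi_b\ge\gamma^3n/2\ge8u/\gamma$. The number of samples required by Lemma 2 is therefore at most

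$$
(1-2\gamma)n\pi_b+3+\frac{4u}\gamma\le(1-\gamma)n\pi_b .
$$

The Chernoff bound for the binomial variable $m_b$ gives

$$
\Pr\big[m_b<(1-\gamma)n\pi_b\big]\le e^{-\gamma^2n\pi_b/2}\le e^{-4u}.
$$

So under the bulk law,

$$
\mathbb E P_{ii}\ge(1-e^{-4u})\,a_i^+\qquad\text{for every }i. \tag{23}
$$

**Step 3: restoring the spectrum.** Put $\zeta_i=e^{-4u}a_i/n^2>0$ and $\zeta=\sum_i\zeta_i\le e^{-4u}/n$. For $t\in[0,1]^I$, define a law $p_t$ on $\ell^2(I)$ as follows.

- With probability $1-\zeta$, draw from the bulk law and multiply each coordinate $i$ by $t_i$.
- With probability $\zeta_i$, return $h_ie_i$. Here $e_i$ is the $i$th coordinate vector, and for $i\in I_b$ the number $h_i\ge0$ is given by $\zeta_ih_i^2=\lambda_i-(1-\zeta)t_i^2\pi_b\sigma_i$.

By (22), $h_i$ is well defined. For every $t$, the law $p_t$ satisfies $\mathbb E[zz^\top]=\Lambda$. Let $\ell_i(t)$ be the learnability of mode $i$ under $p_t$.

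If $t_i=0$, row $i$ of $Z$ vanishes unless some sample equals $h_ie_i$. Hence

$$
\ell_i(t)\le n\zeta_i\le a_i\qquad\text{when }t_i=0. \tag{24}
$$

Now suppose $t_i=1$. With probability at least $1-e^{-4u}$, all samples come from the bulk. Conditionally on this event, the factors $t_k$ only scale down the other rows, which by (14) cannot decrease $P_{ii}$. Thus (23) gives $\ell_i(t)\ge(1-2e^{-4u})a_i^+$. On the other hand, by (20) and (21),

$$
\frac{a_i}{a_i^+}=1-\frac{\gamma(1-a_i)}{1+\gamma}\le1-e^{-2u}\le1-2e^{-4u}.
$$

Therefore

$$
\ell_i(t)\ge a_i\qquad\text{when }t_i=1. \tag{25}
$$

**Step 4: matching the profile exactly.** We use the Poincaré–Miranda argument. Realize all the laws $p_t$ with the same types and the same Gaussian variables. Almost surely, each sample is then a continuous $\ell^2$-valued function of $t$ in the product topology, by dominated convergence. Since $\delta>0$ and $0\le P_{ii}\le1$, each $\ell_i$ is continuous.

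The cube $[0,1]^I$ is compact and convex. By the Schauder–Tychonoff theorem, the continuous map

$$
t\longmapsto\Big(\min\{1,\max\{0,\ t_i+a_i-\ell_i(t)\}\}\Big)_{i\in I}
$$

has a fixed point $t$. There are three cases for each coordinate.

- If $0<t_i<1$, then $\ell_i(t)=a_i$.
- If $t_i=0$, the fixed-point equation gives $\ell_i(t)\ge a_i$, and (24) gives equality.
- If $t_i=1$, it gives $\ell_i(t)\le a_i$, and (25) gives equality.

Hence $a\in\mathcal A_n$. This completes the proof of Theorem 2(a). ∎

### B.4 Proof of Theorem 2(b)

Let $M=|I|$, and let $g_1,\dots,g_M$ be independent $\mathcal N(0,I_n)$ vectors. For $h\in\mathbb R^M$, define

$$
F(h)=\mathbb E\log\det\Big(\sum_ie^{h_i}g_ig_i^\top\Big)-\sum_ia_ih_i .
$$

This function is finite. Because $\sum_ia_i=n$, it is unchanged when the same constant is added to every $h_i$.

Given $h$, relabel so that $h_1\ge\dots\ge h_M$, and keep only the first $n$ terms inside the determinant. With the finite constant $C_n=\mathbb E\log\det\sum_{i\le n}g_ig_i^\top$, this gives

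$$
\begin{aligned}
F(h)&\ge C_n+\sum_{i\le n}(1-a_i)(h_i-h_n)+\sum_{i>n}a_i(h_n-h_i)\\
&\ge C_n+(h_1-h_M)\min_i\min(a_i,1-a_i).
\end{aligned}
$$

So $F$ has a minimizer $h$. The derivative of the log determinant in $h_i$ is $P_{ii}\in[0,1]$, computed for features $z\sim\mathcal N(0,\operatorname{diag}(e^{h_i}))$ at zero ridge. Differentiating under the expectation shows that $\mathbb EP_{ii}=a_i$ at the minimizer.

It remains to correct the spectrum. Replace $z$ by $\sqrt{w(z)}\,z$, where $w$ is bounded, strictly positive, and depends only on $(|z_i|)_i$. This does not change the span of the samples. Thus $P$ is unchanged, and the kernel matrix remains almost surely nonsingular. By sign symmetry, the new second-moment matrix is diagonal.

As $w$ varies, the vectors $(\mathbb E[w(z)z_i^2])_i$ form a convex cone. Concentrating $w$ near $\pm e_i$ shows that the closure of this cone contains every $e_i$, and hence the closed positive orthant. A convex subset of $\mathbb R^M$ contains the interior of its closure. Some $w$ therefore gives second-moment matrix $\Lambda$. ∎

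## C Proofs: the vignettes

### C.1 Proof of Proposition 2

For $0\le a<\beta_i/(1+\beta_i)$, apply (18) with $y=\beta_i(1-a)$. The $i$th summand in (5) becomes

$$
\operatorname{cost}_i(a)=\max_s\Big[\big((1+s)^2+\beta_is^2\big)a-\beta_is^2\Big]. \tag{26}
$$

The maximum is attained exactly when $a$ and $s$ are related by (7). As a maximum of affine functions, $\operatorname{cost}_i$ is convex, so $\mathcal R_N$ is convex. Replacing $(a,N)$ by $(\theta a,\theta N)$ does not increase any $\eta_i$, which gives $\theta\mathcal R_N\subseteq\mathcal R_{\theta N}$.

Let $s_i$ solve (8). For every $a\in\mathcal R_N$, (26) gives

$$
\frac{w_i}\mu a_i\le\big((1+s_i)^2+\beta_is_i^2\big)a_i\le\operatorname{cost}_i(a_i)+\beta_is_i^2 .
$$

Equality holds throughout exactly when $a_i=a_i(\mu)$. This includes the case $w_i<\mu$, in which $s_i=0$ and $a_i(\mu)=0$. Summing over $i$ proves "$\le$" in (9).

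The $s_i$ are continuous in $\mu$, and are bounded uniformly in $i$ when $\mu$ is bounded away from zero. Moreover $(1+s_i)a_i(\mu)\le\beta_is_i$ and $\sum_i\beta_i<\infty$. The total cost of $a(\mu)$ is therefore finite and continuous in $\mu$. It vanishes for $\mu\ge\sup_iw_i$, and it diverges as $\mu\to0$ because $s_1\to\infty$.

Hence the total cost equals $N$ for some $\mu$. At that value, $a(\mu)$ attains equality in the summed bound, and no other point of $\mathcal R_N$ does. ∎

### C.2 Proof of Corollaries 1 and 2

By Section 6.3, the eigenlearning profile for $N$ samples lies in $\mathcal R_N^+$. Taking convex combinations with it shows that $\mathcal R_N^+$ is $\ell^1$-dense in $\mathcal R_N$. For positive bounded weights, Theorem 2(a) therefore gives

$$
\max_{a\in\mathcal R_{n_-}}\sum_iw_ia_i\ \le\ \sup_{p,\,(\phi_i)}\sum_iw_i\mathcal L_i^{(n)}\ \le\ \max_{a\in\mathcal R_{n+1}}\sum_iw_ia_i. \tag{27}
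$$

Corollary 1 follows by taking $w_i=1$ and using $\frac{n_-}{n+1}\mathcal R_{n+1}\subseteq\mathcal R_{n_-}$.

In Corollary 2, the labels are $Z^\top\xi$ plus noise of variance $\delta$. The posterior covariance of $\xi$ is $R$, and the posterior mean is the optimal predictor. Hence

$$
\mathcal E_n^{\rm Bayes}=\sum_i\lambda_i\,\mathbb ER_{ii}=\sum_i\lambda_i\big(1-\mathcal L_i^{(n)}\big).
$$

Take $w_i=\lambda_i$ in (9). By (8), $\lambda_i-\mu\beta_is_i^2=\mu(1+s_i)^2$ when $\lambda_i>\mu$, and $s_i=0$ otherwise. It follows that

$$
\sum_i\lambda_i-\max_{a\in\mathcal R_N}\sum_i\lambda_ia_i=B_N .
$$

Substituting this into (27) proves Corollary 2. ∎
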